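\documentclass[twocolumn,amsmath,amssymb]{revtex4}

\begin{document}

\title{The cost of switching off self-sustained activity in a small-world network of excitable neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stimulus to one neuron can start self-sustained activity in a ring of $N$ excitable integrate-and-fire neurons with $pN$ random directed shortcuts. We ask how many neurons must be controlled to stop it. For fixed parameters and large $N$ we prove that the number is of order $N$, provided that $p$ is below an explicit threshold and that either the delay lies in explicit windows or the neurons have an absolute refractory period longer than two delays. If the refractory period is also at least the recovery time, every $p>0$ is allowed. Under these conditions there is a $c>0$ such that all but a fraction $e^{-cN}$ of the networks have the following property. Start from rest and dictate the spikes of any $cN$ neurons, at multiples of the delay. Once all but $cN$ neurons have fired, more than $cN$ neurons fire at every later step. In particular, the activity evoked from any single neuron never fails.
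\end{abstract}
\maketitle

A few long-range connections can transform the behavior of a locally connected network \cite{WS,NW}. In an excitable medium they allow a wave to return to regions that have recovered from its passage. Such re-entry has been discussed in connection with working memory \cite{RRS} and epilepsy \cite{Netoff}, and has been realized in chemical systems \cite{Steele}. In the neural examples the end of the activity matters as much as its onset: a memory has to be erased, and a seizure has to be stopped.

Rigorous results on persistence are mostly of two kinds. For stochastic dynamics on random networks, lifetimes are known to be long but finite \cite{DJ,CD}, and an epidemic can survive for an exponential time against any curing policy with a small linear budget \cite{DOT}. For deterministic dynamics the results concern automata. Gravner, Lyu and Sivakoff \cite{GLS} used conserved winding numbers to prove that the three-state Greenberg--Hastings model on a supercritical undirected random graph oscillates forever, with probability exponentially close to one, from a random initial state. On directed random graphs, again from random initial states, Just and Ahn \cite{JA} obtained persistence with probability tending to one for unit refractory period, and with positive probability for longer ones. These two works do not consider external control.

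Roxin, Riecke and Solla \cite{RRS} introduced a spiking model of re-entry, a ring of leaky integrate-and-fire neurons with directed shortcuts. Simulations \cite{RRS,RRMS} show persistent activity at low shortcut density, while at high density the activity can collapse after very long chaotic transients. In a noisy variant with wider local coupling, the network was turned on by stimulating about 10 neurons and off by stimulating about 20\% of them \cite{RRS}. Is such an asymmetry forced, or could a few well-chosen neurons, driven in the right way for long enough, turn the network off? This question does not seem to have been considered. For the noiseless nearest-neighbor model, in the parameter ranges specified below, we prove that a finite fraction of the neurons is needed. To our knowledge this also gives the first proof that the model, with its summation of inputs, stays active for all time at a fixed positive density of shortcuts.

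We take $N$ neurons on a ring, each exciting its two neighbors, and add $n=pN$ directed shortcuts whose sources and targets are independent and uniform. Self-connections and duplicates may be kept or discarded. Between inputs the voltage of a neuron obeys
\begin{equation}
\tau_m\frac{dV}{dt}=-V+I .
\end{equation}
Each presynaptic spike raises $V$ by $g$ after a delay $\tau_D$, and simultaneous inputs are added. When $V$ exceeds $1$ the neuron fires and $V$ is reset to $0$. We assume $I<1<I+g$, and that the recovery time
\begin{equation}
T_R=\tau_m\ln\frac{I}{I+g-1}
\end{equation}
exceeds $2\tau_D$. As in \cite{RRMS}, we allow an absolute refractory period $T_r$: inputs arriving at most $T_r$ after a spike are ignored, while $V$ continues to relax.

The network starts at rest, $V=I$, and time is counted in steps of $\tau_D$. A \emph{control} consists of a set $S$ of neurons and an arbitrary choice of the steps $t\ge0$ at which each of them fires. It may stimulate or silence them, last forever, and be designed with full knowledge of the wiring. All other neurons follow the dynamics.

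The \emph{age} of a neuron is the number of steps since its last spike. Put $\gamma=e^{-\tau_D/\tau_m}$. For $T_r=0$, two inputs at ages $j\le\alpha$ bring the voltage to $I(1-\gamma^\alpha)+g\gamma^{\alpha-j}+g$. This exceeds $1$ exactly when
\begin{equation}
\alpha>\Theta_j=\frac{\tau_m}{\tau_D}\ln\frac{I-g\gamma^{-j}}{I+g-1},
\label{Theta}
\end{equation}
provided $I>g\gamma^{-j}$. The value $\Theta_2$ governs recovery behind a traveling wave \cite{RRMS}. We treat three cases, and define integers $3\le R\le R_0$ in each.

\emph{Case I} is the original model, $T_r=0$, with $I>g\gamma^{-2}$ and with the delay in one of the windows
\begin{equation}
\lfloor\Theta_1\rfloor=\lfloor\Theta_2\rfloor\ge2 .
\label{window}
\end{equation}
Here $R=\lfloor\Theta_1\rfloor+1$ and $R_0=\lfloor T_R/\tau_D\rfloor+1$. For the values $I=0.85$, $g=0.2$, $\tau_m=10$ of \cite{RRS}, the windows contain $\tau_D=0.6$, $0.8$, $1.4$, $1.5$, $1.6$, $1.7$ and $1.8$, but not $1.0$, $1.2$ or $1.65$.

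\emph{Case II} has $2\tau_D<T_r<T_R$, with no further condition on the delay. Here $R=R_0=\lfloor T_R/\tau_D\rfloor+1$.

\emph{Case III} has $T_r\ge T_R$, and $R=R_0=\lfloor T_r/\tau_D\rfloor+1$. Inputs no longer sum: a neuron fires again exactly when it receives an input at age at least $R$.

Set
\begin{equation}
D=2+4\Big\lceil\log_2\frac R3\Big\rceil,\qquad C=(D+1)R_0,
\end{equation}
and $p_*=1/(2e^2C)$. Our result is the following.

\medskip
\noindent\textbf{Theorem.} \emph{Fix the neuronal parameters and $p>0$, with $p<p_*$ in cases I and II and $p$ arbitrary in case III. There is a $c>0$ such that, for large $N$, the network has the following property with probability at least $1-e^{-cN}$. Under every control with $|S|\le cN$, if all but at most $cN$ neurons have fired by step $t$, then more than $cN$ neurons fire at each step after $t$.}
\medskip

A stimulus to one neuron makes every neuron fire within $N/2$ steps. In such a network, therefore, every neuron starts activity that never ends, and whose instantaneous firing rate stays above $c$ after the first wave. No later intervention on $cN-1$ neurons can change this. Silencing all $N$ neurons does stop the activity, so the number needed is of order $N$.

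The proof does not follow the trajectory. It assumes that the activity ends and examines the time of the last spike of each neuron. Last spikes were used in \cite{JA} to bound transients along a path, and counting the possible explanations of an event is in the spirit of Toom's argument \cite{Toom}. Roughly, each stretch of the ring that has fallen silent for good needs a shortcut from a stretch that fell silent earlier. Silence also spreads along the ring, so these stretches come to receive more than one such shortcut each. Small subsets of a sparse random graph have no such surplus of connections.

Suppose then that all but $cN$ neurons have fired by step $t$ and that at most $cN$ fire at step $t+1$. Add to $S$ those that fire at $t+1$ and those that have not yet fired. Keep all spikes up to step $t$, and silence $S$ afterwards. This is again a controlled history, now with $|S|\le3cN$. It has finitely many spikes, and every neuron outside $S$ fires at least once. In case III we further add to $S$ all neurons that receive a connection from it. It suffices to rule out such histories. Let $\ell(v)$ be the step of the last spike of $v$, with $\ell(v)=-1$ if there is none.

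We first derive the constraints that the dynamics places on $\ell$. In all three cases, neurons outside $S$ obey the following rules, where the inputs that triggered a spike are not counted as received after it.

(a) A neuron fires only on receiving an input. An input always makes it fire if it has not fired before or if its age is at least $R_0$.

(b) An input at age at least $R$ makes it fire if that is not the only input received since its previous spike.

(c) To fire at an age below $R$, it must have received since its previous spike either three or more inputs, or two inputs both at age at least $3$.

In case I, rule (b) follows from (\ref{Theta}) because $R>\Theta_1$, and rule (c) because $R-1\le\Theta_2$. The remaining statements are immediate. Rule (a) gives, for every connection $u\to v$ with $v\notin S$,
\begin{equation}
\ell(u)\le\ell(v)+R_0-1 .
\label{lip}
\end{equation}

In case III the last spike of $v\notin S$ is triggered by some $u$ that follows the dynamics. Any later spike of $u$ would come at least $R$ steps later and fire $v$ again. Hence
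\begin{equation}
\ell(u)=\ell(v)-1\quad\mbox{for some }u\to v .
\label{trigger}
\end{equation}
This argument breaks down in cases I and II, where summation permits interspike intervals shorter than $R$. We show that short intervals cannot travel far. Define the \emph{depth} of a neuron as its distance along the ring from the nearest shortcut target or member of $S$. We claim that \emph{at depth $D$ or more, all interspike intervals are at least $R$}.

A neuron of depth at least $1$ receives at most two inputs per step, so by (c) it has no interval of length $1$. A neuron of depth at least $2$ then receives at most two inputs in two successive steps, so by (c) its intervals are at least $3$. The claim now follows from a halving property: \emph{if a neuron $z_0$ of depth at least $4$ has an interval $\Delta<R$, then some neuron within ring distance $4$ has an interval at most $\Delta/2$}. Indeed, by induction on $h$, intervals at depth $2+4h$ or more are then at least $\min(R,3\cdot2^h)$.

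Suppose that the halving property fails. Then no neuron within distance $4$ of $z_0$ fires three times in a closed time window of length $\Delta$. Let $s_0$ and $s_0'=s_0+\Delta$ be successive spikes of $z_0$. By (a) and (c), its two neighbors together fire at least three times in $[s_0-1,s_0'-1]$. One of them, $z_1$, therefore fires exactly twice there, at $s_1<s_1'$. In the same way the neighbors of $z_1$ fire at least three times in
\[
[s_1-1,s_1'-1]\subset[s_0-2,s_0'-2].
\]
In this window $z_0$ can fire only at $s_0$, since its intervals are at least $3$. So the other neighbor $z_2$ fires exactly twice in it, at $s_2<s_2'$. Continuing, we obtain consecutive neurons $z_0,\dots,z_4$ such that, for $j=1,2,3$, the neighbors of $z_j$ emit exactly three spikes in $[s_j-1,s_j'-1]$, at $s_{j-1}$, $s_{j+1}$ and $s_{j+1}'$. By (a) one of these occurs at $s_j-1$, and by (c) the other two occur at $s_j+2$ or later. Thus one of $s_{j\pm1}$ equals $s_j-1$, and neither equals $s_j+1$. The first statement for $j=2$ contradicts the second for $j=1$ or $j=3$. This proves the claim.

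As a consequence, every neuron $v$ of depth greater than $D$ satisfies
\begin{equation}
\min\{\ell(v-1),\ell(v+1)\}\le\ell(v)-1 .
\label{descent}
\end{equation}
Otherwise both neighbors send an input to $v$ after its last spike. The neighbor that triggered that spike has depth at least $D$, so its next input arrives at age at least $R$. By (b), the later of the two inputs fires $v$ again, which is impossible.

We turn to the wiring. Draw the sources $x_i$ and targets $y_i$ as independent uniform points on a circle of length $N$, so that shortcut $i$ runs from neuron $u_i=\lfloor x_i\rfloor$ to neuron $v_i=\lfloor y_i\rfloor$. Label the shortcuts modulo $n$ in the cyclic order of their targets, starting from the first one drawn. The targets cut the circle into gaps $J_i=[y_i,y_{i+1})$, whose lengths divided by $N$ are uniformly distributed on the simplex.

Let $Z$ be the set of labels $i$ such that $S$ contains $v_i$ or a neuron strictly between $v_i$ and $v_{i+1}$. Its size is at most $|S|$ plus the number of shortcuts that end in $S$. The probability that some set of at most $\kappa N$ neurons contains an end of $\eta'n$ or more shortcuts is at most $2^{N+n}(2\kappa)^{\eta'n}$. For any $\eta'>0$ this is exponentially small if $\kappa$ is small. We use this bound once, or twice in case III, where $S$ was enlarged. Given any $\eta>0$, we can then take $c$ so small that, outside an event of exponentially small probability,
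\begin{equation}
|Z|\le r=\lfloor\eta n\rfloor
\label{Z}
\end{equation}
for all the sets $S$ that can arise.

For a set $F$ of labels, let $U(F)$ be the union of the gaps $J_{i-1}$ and $J_i$ with $i\in F$. Call $i\in F$ \emph{internal} to $F$ if $x_i\in U(F)$. Let $m(F)$ be the number of internal labels, and $k(F)$ the number of \emph{runs} of $F$, that is, of maximal blocks of consecutive labels. Call $F$ \emph{closed} if $m(F)\ge k(F)-r$. Given $\sigma\in(0,1)$, write $a=|F|$ and $f=\max(a,\lceil\sigma n\rceil)$. We need three properties, in which $K$ is an absolute constant.

(G1) If $F$ is closed, then $U(F)$ has length at most $Kf/p$ and contains at most $(K+1)f$ sources. If also $a\ge\sigma n$, any $\lceil a/2\rceil$ of the gaps $J_i$ with $i\in F$ have total length at least $a/(Kp)$.

(G2) Fix $\delta,\varepsilon>0$ with $12e\varepsilon^\delta<1$. If $\sigma n\le a\le\varepsilon n$, then $m(F)<k(F)+\delta a$.

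(G3) For $p<p_*$ there is a $\theta\in(0,1)$, depending only on $Cp$, with the following property. If $a\ge\sigma n$ and $m(F)\ge a-r$, then every set $B$ of at least $(1-\theta)a$ internal labels satisfies
\begin{equation}
\sum_{i\in B}\min_{j\in F}{\rm dist}(x_i,y_j)>C|B| .
\label{far}
\end{equation}

We claim that \emph{if $\eta$ is small enough in terms of the other constants, these properties hold for all $F$ outside an event of exponentially small probability}. For each nonzero size $a$ we bound the probability of a violation by $\rho^f\sigma^{-r}$, with $\rho<1$ independent of $\sigma$ and $\eta$. This suffices: if $\sigma^{-\eta}\le\rho^{-\sigma/2}$, the sum over $a$ is at most $n\rho^{\sigma n/2}$.

The bounds are first-moment estimates of a standard kind. There are at most $\binom nk\binom{a-1}{k-1}$ sets of size $a$ with $k$ runs. The fraction of the circle covered by $b$ given gaps has the Beta$(b,n-b)$ law. It is therefore at most $\xi$ with probability at most $(n\xi)^b/b!$, and its $h$th moment is $\prod_{0\le j<h}(b+j)/(n+j)$. For fixed $F$, the fraction $X$ covered by $U(F)$ thus obeys
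\begin{equation}
\mathbb E X^h\le\Big(\frac{2a+h}{n}\Big)^h .
\label{moment}
\end{equation}
Given the targets, each source lies in $U(F)$ independently with probability $X$.

For (G1), let $\mathcal E$ be the event that $X>Kf/n$, or that $U(F)$ contains more than $Kf$ sources with labels outside $F$, or that the last assertion of (G1) fails. We apply Markov's inequality to $X^f$ for the first part, and to the number of $f$-element sets of such sources for the second. For the third we sum over the at most $2^a$ choices of gaps. This gives
\[
\mathbb P(\mathcal E)\le\Big(\frac3K\Big)^f+\Big(\frac{3e}K\Big)^f+\Big(\frac{8e}K\Big)^{f/2}\le10^{-5f}
\]
for a large enough $K$. A closed set with $k$ runs has at least $h=\max(k-r,0)$ internal labels, and $\mathcal E$ does not involve their sources. By the Cauchy--Schwarz inequality and (\ref{moment}),
\begin{align*}
\mathbb P(F\mbox{ closed},\ \mathcal E)&\le2^a\,\mathbb E\big[X^h\,\mathbb P(\mathcal E\,|\,y)\big]\\
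&\le2^a(4f/n)^h\,10^{-5f/2}.
\end{align*}
Since $\binom nk(f/n)^h\le e^f\sigma^{-r}$, the sum over all $F$ of size $a$ is at most $(16e\cdot10^{-5/2})^f\sigma^{-r}$, as required.

For (G2), a violation needs $h=\lceil k+\delta a\rceil\le a$ internal labels. For fixed $F$ this has probability at most $2^a(3a/n)^h\le6^a(a/n)^k\varepsilon^{\delta a}$. Since $\binom nk(a/n)^k\le e^a$, the sum over $F$ is at most $(12e\varepsilon^\delta)^a$.

For (G3), fix $F$. There are at most $(2e/\theta)^{\theta a}$ ways to choose $B$ together with the set of all internal labels. Let these have sizes $b$ and $m$. Given the targets, the terms in (\ref{far}) are independent, with densities at most $2a/N$. Their sum is thus at most $Cb$ with probability at most
\[
\Big(\frac{2a}N\Big)^b\frac{(Cb)^b}{b!}\le\Big(2eCp\,\frac an\Big)^b .
\]
By (\ref{moment}), the other $m-b\le\theta a$ internal labels contribute a factor at most $(3a/n)^{m-b}$. As $\binom na(a/n)^m\le e^a\sigma^{-r}$, the sum over $F$ is at most
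\[
\big[e\,(6e/\theta)^\theta(2eCp)^{1-\theta}\big]^a\sigma^{-r}.
\]
The bracket tends to $p/p_*<1$ as $\theta\to0$. This proves the claim. From here on we fix a network satisfying (\ref{Z}), (G1), (G2) and, in cases I and II, (G3).

We now follow the growth of the silent region. Put $\lambda_i=\ell(v_i)$ and $A_t=\{i:\lambda_i\le t\}$. We construct increasing sets $F_t\supset A_t\cup Z$, with $F_{-2}=Z$, that have four properties. Here $f_t=\max(|F_t|,\lceil\sigma n\rceil)$, and the constants $M\ge1$ and $\theta$ do not depend on $\delta$, $\varepsilon$, $\sigma$ or $\eta\le\sigma$.

(F1) $F_t$ is closed.

(F2) Every $i\in A_t\setminus Z$ is internal to $F_{t+R_0}$.

(F3) $f_t\le Mf_{t-1}$.

(F4) If $|F_t|\ge\sigma n$, then $|A_t\cup Z|\ge\theta|F_t|$.

Consider first cases I and II. Let $i\notin Z$, and suppose that $x_i$ lies in a gap $J_j$ with $j\notin Z$. Starting from $u_i$, move to a ring neighbor with smaller $\ell$ as long as the depth exceeds $D$, as (\ref{descent}) allows. After $l\ge0$ moves we are at distance $h\le D$ from $v_j$ or $v_{j+1}$. Call the corresponding label the \emph{parent} $\pi(i)$, and let $d_i={\rm dist}(x_i,y_{\pi(i)})$, so that $d_i\le l+h+1$. Applying (\ref{lip}) to the remaining $h$ ring connections and to shortcut $i$ gives $\lambda_i-\lambda_{\pi(i)}\ge l-(h+1)(R_0-1)$. Hence
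\begin{equation}
d_i\le C+\lambda_i-\lambda_{\pi(i)} .
\label{parent}
\end{equation}
Other labels have no parent. Let $F_t$ be the smallest set that contains $A_t\cup Z$ and the parents of all its members. A member outside $Z$ either has its parent in $F_t$ or has its source in $U(Z)$, and so is internal. This gives $m(F_t)\ge|F_t|-r$, and with it (F1) and (F2).

Let $B$ consist of the $i\in F_t$ that have a parent with $\lambda_{\pi(i)}\ge t$, and put $q_j=\max(\lambda_j-t,0)$. Any $j\in F_t\setminus Z$ with $q_j>0$ belongs to $F_t$ only as a parent, and so is the parent of a member of $B$. Since $B\subset F_t\setminus Z$,
\[
\sum_{i\in B}q_i\le\sum_{j\in F_t\setminus Z}q_j\le\sum_{i\in B}q_{\pi(i)} .
\]
For $i\in B$, (\ref{parent}) implies $d_i\le C+q_i-q_{\pi(i)}$, and summing gives $\sum_{i\in B}d_i\le C|B|$. If $|F_t|\ge\sigma n$, then (G3) forces $|B|<(1-\theta)|F_t|$. At most $|B|$ members of $F_t$ lie outside $A_t\cup Z$, which proves (F4). Moreover, every member of $F_t\setminus B$ lies in $Z$ or has its source in $U(F_{t-1})$. By (G1),
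\[
\theta|F_t|\le r+(K+1)f_{t-1}\le(K+2)f_{t-1}.
\]
Thus (F3) holds with $M=(K+2)/\theta$; it is trivial when $|F_t|<\sigma n$.

In case III take $F_t=A_t\cup Z$ and $\theta=1$, so that (F4) is trivial. If $j\notin Z$ and $u$ is one of the neurons $v_j,\dots,v_{j+1}$, iterating (\ref{trigger}) until an end is reached gives
\begin{equation}
\min(\lambda_j,\lambda_{j+1})\le\ell(u).
\label{ends}
\end{equation}
Consequently $x_i\in U(F_t)$ whenever $\ell(u_i)\le t$. Together with (\ref{lip}) this proves (F2).

For (F1), take a run of $F_t$ that does not meet $Z$, and a label $i$ in it with least $\lambda_i$. All labels with target neuron $v_i$ belong to this run. Let $u\to v_i$ be given by (\ref{trigger}). If $u$ were a ring neighbor of $v_i$, both would lie among $v_j,\dots,v_{j+1}$ for a gap $J_j$ with $j$ or $j+1$ in the run. Then $j\notin Z$, and (\ref{ends}) would put a label with smaller $\lambda$ in the run. So $u$ is the source of a shortcut to $v_i$, and the label of that shortcut is internal. At most $r$ runs meet $Z$, and (F1) follows.

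For (F3), let $i\in F_t\setminus F_{t-1}$, so that $\lambda_i=t$ and $v_i\notin S$. By (\ref{trigger}) and (\ref{ends}), $v_i$ either receives a shortcut from $U(F_{t-1})$ or is at an end of one of the gaps that form $U(F_{t-1})$. By (G1) there are at most $(K+4)f_{t-1}$ such neurons. For all but one of the labels with a given target neuron $v$, the gap $J_i$ lies inside $[v,v+1)$. So at least $|F_t|-(K+5)f_{t-1}$ of the gaps $J_i$ with $i\in F_t$ have total length at most $(K+4)f_{t-1}$. If $|F_t|>Mf_{t-1}$ with $M=(K+5)(2+Kp)$, this contradicts the last assertion of (G1).

It remains to produce the surplus, and this step is the same in all three cases. Put
\[
L=\frac{4K}{p\theta},\qquad T=\lceil(L+2)R_0\rceil,\qquad\delta=\frac{\theta}{2M^T}.
\]
Choose, in this order, $\varepsilon$ as in (G2), then $\sigma=\varepsilon/(2M^{T+1})$, then $\eta\le\theta\sigma/12$ small enough for the probability estimates. Finally choose $c$ small enough for (\ref{Z}), and so that the exceptional events have total probability at most $e^{-cN}$ for large $N$.

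The set $F_{-2}$ has fewer than $\sigma n$ members. Since the activity ends, $F_t$ eventually contains all labels. Let $t$ be the first step with $a=|F_t|\ge\sigma n$, and let $H=F_{t+T}$. By (F3), for large $N$,
\begin{equation}
\sigma n\le|H|\le M^Ta\le M^{T+1}\lceil\sigma n\rceil\le\varepsilon n .
\label{size}
\end{equation}
Mark the labels $i\in A_t$ with $i\notin Z$, $i+1\notin Z$ and $|J_i|\le L$. By (F1) and (G1), at most $\theta a/4$ labels of $F_t$ have $|J_i|>L$. By (F4), at least $3\theta a/4-2r$ labels are therefore marked. For a marked label, applying (\ref{lip}) along the ring gives $\lambda_{i+1}\le t+(L+1)R_0$. By (F2), both $i$ and $i+1$ are internal to $H$.

A run of $H$ with $h\ge1$ marked labels thus has at least $h+1$ internal labels. The proofs of (F1) showed that every run that does not meet $Z$ has at least one. Adding over the runs,
\[
m(H)-k(H)\ge\frac{3\theta a}4-3r\ge\frac{\theta a}2\ge\delta|H| .
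\]
In view of (\ref{size}) this contradicts (G2), and the theorem is proved.

The theorem is compatible with the failure transition of \cite{RRS}, which moves to larger $p$ as $N$ grows, because here $p$ is fixed first. It is an asymptotic statement. The constant $c$ that the proof provides is far too small to be compared with the 20\% used in the simulations. The threshold $p_*$ corresponds, up to a constant and a logarithm, to one shortcut in the distance that a wave travels during the recovery time. Numerically it is small, about $2\times10^{-4}$ at $\tau_D=1.5$ for the parameters above, so the densities simulated in \cite{RRS} are covered only in case III.

As a model of working memory, the network in this regime is easy to write to and hard to erase. The guarantee covers any malfunction of a fixed set of $cN$ neurons, whether they die, fire at random steps or fire in the most disruptive pattern possible. It holds on every attractor that such a control can reach once the network has been activated, and throughout every transient. In the setting of seizures the same statement is a limit on intervention: neither knowledge of the wiring nor feedback lets a vanishing fraction of the neurons end the activity.

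In conclusion, we have shown that one neuron suffices to switch on a large small-world ring of excitable integrate-and-fire neurons, while a finite fraction of the neurons is needed to switch it off. For neurons that sum their inputs this holds at every fixed density $0<p<p_*$, provided that the delay satisfies (\ref{window}) or the refractory period exceeds $2\tau_D$. For neurons that do not sum their inputs it holds at every fixed positive density.

Two regimes remain open. The first is the original model with $\lfloor\Theta_2\rfloor<\lfloor\Theta_1\rfloor$. There two waves that meet on adjacent neurons leave both unable to respond to waves following $\lfloor\Theta_1\rfloor$ steps behind, so (\ref{descent}) can fail at any depth. The second is that of summing neurons at $p\ge p_*$. Case III shows that a high density of shortcuts does not by itself make a large network easy to stop. If the theorem fails at high density, the cause must be the summation of inputs, which is also the mechanism proposed in \cite{RRS} for the long chaotic transients.

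\end{document}
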